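# A Staircase for the Overhead of Interactive Coding over Weakly Noisy Intersecting Broadcast Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee and Gelles studied networks in which a central party belongs to $n_2$ noisy broadcast links, each containing $n_1$ further parties. We ask for the value of the optimal round overhead for simulating long, fully utilized protocols on these networks when the noise is weak. Let each reception be flipped independently with probability $\epsilon$, and put $\mu=n_1^2\epsilon$. Assume that $n_1\to\infty$, $n_2\le n_1$ and $\epsilon=o(1/\log n_1)$.

We prove that the overhead climbs a staircase $1,\frac32,\frac53,\frac74,\dots,2$. It tends to $1$ if $n_2\mu\to0$. For an integer $k\ge1$, it tends to $2-\frac1{k+1}$ if $n_2\mu^k\to\infty$ and $n_2\mu^{k+1}\to0$. It tends to $2$ if $n_2\mu^k\to\infty$ for every $k\geq 1$. In particular, the interactive capacity of a single $n$-party link tends to $1/2$ throughout the range $n^{-2}\ll\epsilon\ll1/\log n$. The lower bounds hold for all fully utilized simulations, including those that speculate on future messages.

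## I. Introduction

For one-way communication, Shannon [1] determined exactly how much noise slows a transmission down. Much less is known for conversations. Schulman [2] proved that two parties lose only a constant factor. Kol and Raz [3] and Haeupler [4] then studied this factor for weak noise. For alternating protocols it is $1+O(\sqrt\epsilon)$, where $\epsilon$ is the flip probability [4].

For many parties, work has concentrated on the growth of the overhead with the size of the network, at a fixed noise level. Rajagopalan and Schulman [5] obtained overhead $O(\log d)$ on point-to-point networks of maximal degree $d$. A constant suffices on cliques [6], whereas the optimum on stars is $\Theta(\log n/\log\log n)$ [7]. On a broadcast link, Gallager [8] showed how $n$ parties can exchange one bit each in $O(\log\log n)$ rounds, and Goyal, Kindler and Saks [9] proved this optimal. Broadcast protocols with one speaker per round are treated in [10].

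Mukherjee and Gelles [11] combined the star and the broadcast link into a network of links that intersect at one party. When there are at most $n_1$ links of size $n_1$, their scheme has overhead $O(\log\log n_1)$. With polynomially small noise, repetition and their outer code give an unspecified constant.

We ask what the best constant is. When is coding essentially free, and what does it cost just beyond that point? To our knowledge, no lower bound above $1$ was known in this range. We find that the overhead jumps from $1$ to $3/2$, and continues through infinitely many plateaus that accumulate at $2$.

### A. Problem statement

*1) Communication model.* We use the model of [11]. There are $n=n_1n_2+1$ parties. Each of $n_2$ broadcast links contains the central party $p_0$ and $n_1$ *peripheral* parties of its own. Communication is *fully utilized*: in each round, every peripheral party broadcasts one bit on its link, and $p_0$ broadcasts a separate bit on each link.

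*2) Noiseless protocols.* In a protocol $\pi$, a party's next bits are a function of its input and of the bits it has received. We call the rounds of $\pi$ *levels*, and reserve the word *round* for the simulation.

*3) Noise model.* Every receiver's copy of every bit is flipped independently with probability $\epsilon<1/2$. A simulation of $\pi$ is a fully utilized protocol of fixed length over the noisy network, and may use private coins. It succeeds if every party outputs its transcript in $\pi$.

*4) Overhead.* Fix the network and $\epsilon$. A number $h$ is *achievable* if there are $\delta_R\to0$ such that every $R$-level protocol has a simulation with at most $(h+\delta_R)R$ rounds and failure probability at most $\delta_R$ on every input. Let $h^*=h^*(n_1,n_2,\epsilon)$ be the infimum of the achievable numbers. Its reciprocal is the *interactive capacity*.

### B. Our results

Put $\mu=n_1^2\epsilon$. This is asymptotically the expected number of flips on one link in one round.

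**Theorem 1.** *Let $n_1\to\infty$, and let $n_2$ and $\epsilon$ vary with $n_1$ so that $1\le n_2\le n_1$ and $\epsilon=o(1/\log n_1)$. Then*

$$
h^*\longrightarrow
\begin{cases}
1, & \text{if } n_2\mu\to0,\\[2pt]
2-\dfrac1{k+1}, & \text{if } n_2\mu^k\to\infty \text{ and } n_2\mu^{k+1}\to0 \text{ for a fixed integer } k\ge1,\\[6pt]
2, & \text{if } n_2\mu^k\to\infty \text{ for every fixed } k\ge1.
\end{cases}
$$

In the middle case, $k$ is the largest number of flips that any link suffers in a typical round. For example, $n_2=n_1$ and $\epsilon=n_1^{-\alpha}$ give the following values.

| $\alpha$ | $(3,\infty)$ | $(\frac52,3)$ | $(\frac73,\frac52)$ | $(\frac94,\frac73)$ | $\cdots$ | $(0,2]$ |
|---|---|---|---|---|---|---|
| $\lim h^*$ | $1$ | $3/2$ | $5/3$ | $7/4$ | $\cdots$ | $2$ |

Taking $n_2=1$ gives a statement about the classical noisy broadcast channel.

**Corollary 2.** *For fully utilized protocols on a single link with $n\to\infty$ parties, the interactive capacity tends to $1$ if $\epsilon=o(n^{-2})$. It tends to $1/2$ if $\epsilon=\omega(n^{-2})$ and $\epsilon=o(1/\log n)$.*

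In the middle case of Theorem 1 we have $\mu\to0$, so each link by itself has capacity tending to $1$. The fractional values are therefore caused by the intersection of the links.

We do not determine $h^*$ in the critical windows $n_2\mu^k=\Theta(1)$. The restrictions $n_2\le n_1$ and $\epsilon=o(1/\log n_1)$ are used only for the upper bounds.

### C. Techniques overview

A link can simulate a level safely in two rounds, one for data and one for parity checks. It can also attempt two levels in three rounds. The parties send the second level before the first has been checked, and a party that then discovers a mistake raises a one-bit *flag*. A flag may itself be an illusion created by noise. Our parties therefore ignore flags until a small committee confirms them, and we arrange that confirmation costs nothing when no flag was raised.

One flip spoils such an attempt, which then takes four rounds. The unluckiest link thus spends $4k$ rounds on $2k$ levels. The other links can run only two levels ahead of it, and the trip through the center takes two rounds. This gives the ratio $(4k+2)/(2k+2)$.

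The lower bound shows that every simulation faces the same dilemma. A party that hears a flag has two candidates for its next bit and can send only one. If many parties believe flags, false flags keep the link unreliable. If many ignore them, true flags stall the link.

We use several existing ideas. The two-round exchange is Gallager's scheme [8] without repetitions. The outer layer is a recursive rewinding scheme in the manner of [2], with hash-based verification as in [3], [4]. Random protocol trees, the independence of the parties given the transcript, and the dilution of information among subtrees come from the lower bounds of [3], [7]. The new ingredients are the schedule of Section IV-B and the round-by-round analysis of Sections V-B to V-D.

### D. Notation and conventions

Logarithms are binary. Asymptotic notation refers to $n_1\to\infty$, and "w.h.p." means with probability $1-o(1)$. In the lower bound, all estimates are uniform in the length of $\pi$, in the simulation, and in any history on which we condition.

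### E. Organization

Section II collects tools. Sections III and IV give the outer and inner layers of the simulation. Section V proves the lower bounds and completes Theorem 1. Two technical proofs appear in the appendices.

## II. Some basic tools

### A. Codes

The *syndrome* of $x\in\{0,1\}^{n_1}$ is the XOR of the binary representations of the indices $j\in\{1,\dots,n_1\}$ with $x_j=1$. It has $\lceil\log(n_1+1)\rceil$ bits. As in the Hamming code, it allows $x$ to be recovered from a copy with at most one flip. We also need a form of the Gilbert–Varshamov bound.

**Lemma 1.** *For every $m$ there is an $m\times m$ binary matrix $A$ such that the code $\{(x,Ax)\}$ has minimum distance greater than $m/5$.*

*Proof.* At most $2^{0.94m}$ words of length $2m$ have weight at most $m/5$. For random $A$, each nonzero word is a codeword with probability at most $2^{-m}$. ∎

### B. Information bounds

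The *deficiency* $D(F)$ of a random bit string is its relative entropy from the uniform law. For a finite string, this is its length minus its entropy. We write $D(F\mid A)$ for the average deficiency given $A$. Our infinite strings will be uniform and independent outside finitely many coordinates.

**Lemma 2.** *Let $F_1,\dots,F_N$ be disjoint parts of $F$.*

*(a) If $A$ takes at most $2^m$ values, then $\sum_iD(F_i\mid A)\le D(F)+m$.*

*(b) If $A$ is a further disjoint part of $F$, then $\sum_iD(F_i\mid A)\le D(F)-D(A)$.*

*(c) A set of uniform measure at most $2^{-L}$ contains $F$ with probability at most $(D(F)+1)/L$.*

*Proof.* Parts (a) and (b) follow from subadditivity of entropy and the chain rule. For (c), let $p$ be the probability in question. Data processing gives $D(F)\ge pL-1$. ∎

For bits $A$ and $B$, let
$$\operatorname{err}(A\mid B)=\sum_b\min_a\Pr[A=a,B=b]$$
be the least error in predicting $A$ from $B$. It is concave in the joint law. We say that $B$ *misses* $A$ if $\operatorname{err}(A\mid B)\ge0.1$.

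**Lemma 3.** *Let $B$ be a bit.*

*(a) If $A$ is a bit with $D(A\mid B)\le1/2$, then $B$ misses $A$.*

*(b) $B$ misses all but at most $2(D(F)+1)$ bits of any string $F$.*

*(c) If a pair of bits has deficiency at most $0.05$, then $B$ misses at least one of them.*

*Proof.* By Fano's inequality, a bit that is not missed has entropy below $0.47$ given $B$. This gives (a), and then (b) follows from Lemma 2(a). If neither bit of a pair is missed, the pair has entropy below $1+2(0.47)<1.95$. ∎

## III. An outer layer with negligible overhead

The outer layer of [11] loses a constant factor, which we cannot afford. We use the following replacement, proved in Appendix A.

**Theorem 3.** *Let $\epsilon\le1/4$, $h\ge1$ and $K_0\ge\log^3n$. If every $K_0$-level protocol can be simulated in $hK_0$ rounds with failure probability $o(1)$, then $h^*\le(1+o(1))h$.*

## IV. Inner coding schemes

Throughout this section, $n_2\le n_1$.

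### A. The regime where $\epsilon=o(1/\log n_1)$

**Lemma 4.** *In this regime, $h^*\le2+o(1)$.*

*Proof.* Split the $n_1+1$ parties of each link into groups whose sizes $m$ lie between $\log n_1$ and $3\log n_1$. To simulate a level, everybody first sends its bit. Next, the $i$th member of each group sends the $i$th bit of $A\tilde x$. Here $\tilde x$ is its copy of the group's bits and $A$ is given by Lemma 1. Each receiver decodes each group to the nearest codeword.

Fix a receiver and a group, and set aside the receiver's own check bit if it has one. Each remaining position can be wrong only if one of at most $m$ associated receptions is flipped. These sets of receptions are disjoint. Since $m\epsilon=o(1)$, decoding fails with probability at most
$$2^{2m}(m\epsilon)^{m/10-1}\le n_1^{-5}.$$
A union bound over receivers, groups, links and $\lceil\log^3n\rceil$ levels gives $o(1)$. Apply Theorem 3. ∎

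### B. The regime where $n_2\mu^{k+1}\to0$

**Lemma 5.** *If $n_2\mu^{k+1}\to0$ for a fixed integer $k\ge0$, then $h^*\le h+o(1)$, where $h=2-\frac1{k+1}$.*

On each link, choose disjoint *committees* $C_1,C_2$ of $\lceil\log(n_1+1)\rceil$ peripheral parties each. Call the other peripheral parties *ordinary*. A committee whose members agree on a syndrome or a party index can broadcast it in one round. The syndrome *of a round* means the syndrome of the link's $n_1$ peripheral bits in that round.

We simulate a *chunk* of $K$ levels, where $K$ is a large constant, and pad it with dummy levels. Put $u_\ell=\lceil h\ell\rceil$, so that $u_{\ell+1}-u_\ell\in\{1,2\}$. The center sends its level-$\ell$ bits in round $u_{\ell+1}-1$. It can do so provided that

$$p_0\text{ knows the peripheral bits of each level }\ell\text{ by the end of round }u_{\ell+2}-2. \tag{1}$$

A link *opens* level $\ell$ in a round if all its peripheral parties send their level-$\ell$ bits in that round. The links run Algorithm 1 for $u_{K+2}$ rounds. Unspecified or unavailable bits are sent as zeros.

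---

**Algorithm 1: One chunk on one link**

Open level $1$ in round $u_1$. After opening level $\ell$ in round $t$, take the first step that applies.

1. **Bare step,** if there have been $k$ alarms. Trust the received bits, and open level $\ell+1$ in round $\max\{t+1,u_{\ell+1}\}$.
2. **Safe step,** if $t+1<u_{\ell+1}$. In round $t+1$, $C_1$ sends the syndrome of round $t$. Open level $\ell+1$ in round $u_{\ell+1}$.
3. **Fast step,** otherwise.
   - *Round $t+1$.* $C_1$ sends the syndrome of round $t$. The other peripheral parties send their level-$(\ell+1)$ bits, computed from their uncorrected copies of round $t$.
   - *Round $t+2$.* $C_1$ sends its level-$(\ell+1)$ bits. $C_2$ sends the syndrome of round $t+1$. An ordinary party sends $1$, a *flag*, exactly when its previous bit has turned out to be wrong.
   - *Round $t+3$.* Each ordinary party sends the level-$(\ell+2)$ bit that would be correct if there were no flags. If the committees heard no flag, they do the same. Otherwise, $C_1$ sends the index of the first party that flagged, and $C_2$ sends the syndrome of round $t+2$.
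   - A party declares an *alarm* if $C_1$'s word in round $t+3$ is the index of an ordinary party for which it has recorded a flag.
   - Without an alarm, round $t+3$ counts as opening level $\ell+2$. With an alarm, correct the flags and level $\ell+1$, and open level $\ell+2$ in round $t+4$.

---

*Proof of Lemma 5.* We shall run $O(\log^3n)$ rounds in total. Call this run *tame* if:

- **(T1)** No reception whose sender or receiver is $p_0$ or a committee member is flipped.
- **(T2)** No party suffers two flips.
- **(T3)** Whenever $C_1$'s word in a round is the index of a party, no ordinary party misheard that party in the preceding round.

The word in (T3) is independent of the preceding round's flips at ordinary parties. Hence (T3) fails with probability at most $n_1\epsilon$ per link and round. The run is therefore tame except with probability
$$\operatorname{polylog}(n)\cdot n_2\big(n_1\epsilon+n_1(n_1\epsilon)^2\big)=\operatorname{polylog}(n)\cdot\frac{n_2\mu(1+\mu)}{n_1}.$$
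This is $o(1)$, because eventually $\mu\le n_2^{-1/(k+1)}$ and so $n_2\mu\le n_1^{k/(k+1)}$. Assume from now on that the run is tame.

*Correctness of the steps.* Suppose that each link suffers at most $k$ flips in the chunk. We argue by induction on time, together with (1).

Level $\ell$ is never sent before round $u_\ell$, so the required bits of $p_0$ have arrived. In a fast step, this uses $u_{\ell+2}\le u_{\ell+1}+2\le t+3$. By (T1) and (T2), each syndrome gives everybody the correct word. Thus safe steps are correct, and the flags in a fast step mark exactly the wrong bits.

By (T3), all parties declare an alarm if a flag was raised. If none was raised, nobody declares one, even when $C_1$'s data happens to spell an index. Thus fast steps are correct. Finally, each alarm requires a flip in the opening round of its step. After $k$ alarms no flips remain, so bare steps are correct.

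*The deadlines.* Let $\ell_0$ be level $1$ or a level opened by a safe step. It is opened in round $u_{\ell_0}$, which satisfies (1). Suppose that $i$ fast steps follow, with $a\le\min\{i,k\}$ alarms. Then level $\ell=\ell_0+2i$ is opened in round
$$t=u_{\ell_0}+3i+a.$$
Fast steps occur only if $k\ge1$, and then
$$\frac{2i+2}{k+1}=\frac{2(i-a)+2(a+1)}{k+1}\le i-a+2.$$
Equivalently, $3i+a+2\le h(2i+2)$. Since $u_{\ell_0+r}-u_{\ell_0}\ge\lfloor hr\rfloor$, we get $t\le u_{\ell+2}-2$.

If another fast step follows, then $a\le k-1$, so also $(2i+3)/(k+1)\le i-a+2$. This gives $t+2\le u_{\ell+3}-2$, and $p_0$ knows level $\ell+1$ after round $t+2$. Bare steps preserve (1) because $u_\ell$ is strictly increasing.

The peripheral parties learn their link's bits of a level at most one round after $p_0$ does. Everybody therefore knows its transcript of the chunk by round $u_{K+2}$.

*Rejecting bad chunks.* Append three rounds to the chunk. First, $p_0$ sends on each link the parity of all peripheral bits sent there during the chunk. Next, each party reports whether its own record has a different parity. By (T1) and (T2), this tells $p_0$ the number of flips on each link. Finally, $p_0$ announces whether all these numbers are at most $k$. If not, the chunk is repeated.

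The probability that some link suffers more than $k$ flips in a given chunk is at most
$$n_2\big(u_{K+2}\,n_1(n_1+1)\epsilon\big)^{k+1}=o(1).$$
Run $(K+1)L$ chunks, where $L=\lceil\log^3n\rceil$. By Markov's inequality, w.h.p. at least $KL$ are accepted. This simulates $K^2L$ levels with overhead $h+O(1/K)$. Apply Theorem 3, and then let $K\to\infty$. ∎

## V. Matching lower bounds

**Theorem 4.** *Let $n_1\to\infty$, with no restriction on $n_2\ge1$.*

*(i) If $\mu=O(1)$ and $n_2\mu^k\to\infty$ for a fixed integer $k\ge1$, then $\liminf h^*\ge2-\frac1{k+1}$.*

*(ii) If $\mu\to\infty$, then $\liminf h^*\ge2$.*

Receivers can add noise themselves, so $h^*$ is nondecreasing in $\epsilon$. We may therefore assume $\mu\le1$ in case (i), and in both cases
$$\sigma:=n_1\epsilon\le1/2.$$
Note that $n_2\to\infty$ in case (i).

### A. Random protocol trees and histories

Each party has a tree whose nodes are its possible received transcripts. Its input labels each node with what it sends next. The protocol $\pi$ follows these labels for $R$ levels. Choose all labels independently and uniformly.

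Fix a $T$-round simulation with failure probability at most $\delta$. By averaging, we may fix its coins. Extend the trees to infinite depth with fresh random labels that the simulation ignores, and let everybody send zeros after round $T$.

Let $\omega_q$ consist of the input of party $q$ and the flips on its receptions. The index $q=0$ denotes the center. The *history* $\mathcal H(t,\ell)$ at *position* $(t,\ell)$ consists of:

- all bits sent, before noise, in rounds $1,\dots,t$ of the simulation;
- all bits of levels $1,\dots,\ell-1$ of $\pi$.

Given the history, the next bits of $q$ in either process are functions of $\omega_q$ alone. Induction gives three facts, which we use throughout:

- The $\omega_q$ are independent given $\mathcal H(t,\ell)$.
- Revealing the next round, the next level, or both, conditions $\omega_q$ only on the new bits of $q$ itself.
- Given $\mathcal H(t,\ell)$, the flips of rounds $t,t+1,\dots$ have their original law, independently of the inputs and the earlier flips.

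The history determines a current node in each tree. Define the following quantities under the law conditioned on $\mathcal H(t,\ell)$. The last two are defined only for peripheral parties.

| Symbol | Meaning |
|---|---|
| $D_q$ | deficiency of the labels in the subtree at $q$'s current node |
| $d_q$ | deficiency of the label of that node |
| $\rho_q$ | probability of the likeliest word received by $q$ at level $\ell$ |
| $\eta_q$ | probability of the less likely value of $q$'s level-$\ell$ bit |
| $\zeta_q$ | $\operatorname{err}(q\text{'s level-}\ell\text{ bit}\mid q\text{'s round-}(t+1)\text{ bit})$ |

We write $D_q(t,\ell)$ when the position matters. By independence, $\rho_q\le\exp(-\sum_j\eta_j)$, where $j$ ranges over the peripheral parties heard by $q$. Put $\beta_0=n_2$, and $\beta_q=1$ for peripheral $q$.

**Lemma 6.** *Conditionally on $\mathcal H(t,\ell)$:*

*(a) $\mathbb E\,D_q(t+1,\ell)\le D_q+\beta_q$.*

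*(b) $\mathbb E\,D_q(t,\ell+1)\le\rho_q(D_q-d_q)$.*

*(c) $\mathbb E\,D_q(t+1,\ell+1)\le\rho_q(D_q+\beta_q)$.*

*Proof.* Part (a) is Lemma 2(a). By Lemma 2(b), the deficiencies of the child subtrees, given the current label, sum to at most $D_q-d_q$. The other parties select the child independently of $\omega_q$, and each child has probability at most $\rho_q$. This proves (b). For (c), condition also on $q$'s next message and use (a). ∎

**Definition 1.** Let $0<c\le1$ and $\theta\in\{1,\sigma\}$. A link is *$(c,\theta)$-late* at a position if at least $cn_1$ of its peripheral parties satisfy
$$D_q\le1/c,\qquad\eta_q\ge c,\qquad\zeta_q\ge c\theta. \tag{2}$$
We call the link *stuck* when $\theta=1$ and *shaky* when $\theta=\sigma$.

Informally, a stuck link will not deliver the current level in the next round. A shaky link may deliver it, but with errors. Every stuck link is shaky.

In the lemmas below, $c$ is a constant. The lateness constants and the $\Omega$-constants in the conclusions depend only on $c$.

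**Lemma 7.** *If $cn_1$ parties of a link have $D_q\le1/c$ and $\eta_q\ge c$ at $(t,\ell)$, then w.h.p. the link is stuck at $(t,\ell+1)$.*

*Proof.* These parties have $\rho_q\le\exp(-\Omega(n_1))$. By Lemma 6(c) and Markov's inequality, w.h.p. all of them satisfy
$$\mathbb E[D_q(t+1,\ell+1)\mid\mathcal H(t,\ell+1)]\le1/2.$$
At $(t,\ell+1)$, convexity then gives $D_q\le1/2$, and Lemma 3(a) gives $\eta_q\ge\zeta_q\ge0.1$. ∎

**Lemma 8.** *Let a link be $(c,\theta)$-late at $(t,\ell)$, and put $c_1=c^2/4$. W.h.p., at least $c_1n_1$ of the parties in (2) have $D_q\le1/c_1$ and $\eta_q\ge c_1\theta$ at $(t+1,\ell)$.*

*Proof.* Let $x$ be the level-$\ell$ bit of a party in (2), and let $a$ be its next message. Some value $a_0$ satisfies $\min_v\Pr[x=v,a=a_0]\ge c\theta/2$. If $\Pr[a=a_0]<c/2$, replace $a_0$ by its complement. Since $\eta_q\ge c$, both joint probabilities are then at least $c/2$.

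In either case, $a_0$ has probability at least $c/2$, and sending it leaves $\eta_q\ge c\theta/2$. By Lemma 6(a), it also leaves $D_q\le(1/c+1)/(c/2)\le1/c_1$. The messages are independent, so the Chernoff bound applies. ∎

### B. Believing or ignoring a flag

The next lemma is the main step of the proof.

**Lemma 9.** *Suppose that $N$ links are $(c,\theta)$-late at $(t,\ell)$. The following hold w.h.p. at $(t+2,\ell+1)$.*

*(a) If $n_1\theta\to\infty$, then at least $N/2$ links are shaky.*

*(b) If $\theta=\sigma$, $\mu\le1$ and $N\mu\to\infty$, then $\Omega(N)$ links are shaky or $\Omega(N\mu)$ links are stuck.*

*Proof.* Let $\mathcal G$ consist of $\mathcal H(t+1,\ell)$ and the center's bits of level $\ell$ and of round $t+2$. Call one of the $N$ links *prepared* if it has a set $S$ of parties as in Lemma 8 and
$$\mathbb E[D_q(t+1,\ell+1)\mid\mathcal G]\le n_1^{-2}\quad\text{for all }q\in S. \tag{3}$$
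Each link is prepared w.h.p. Indeed, Lemma 6(c) at $(t,\ell)$ makes the expectation of the left side exponentially small for every party in (2). Hence w.h.p. at least $N/2$ links are prepared.

Fix $\mathcal G$ and a prepared link. For each peripheral party, let $w_q=(x_q,b_q)$ consist of its level-$\ell$ bit and its round-$(t+2)$ bit. These pairs are independent, also across links. The link's outcome $w=(x,b)$ determines whether it is late at $(t+2,\ell+1)$.

*Step 1: Usual and exceptional outcomes.* For $j\in S$, let $\bar x_j$ be the less likely value of $x_j$. Choose $\bar b_j$ so that the *exceptional* outcome $\bar w_j=(\bar x_j,\bar b_j)$ satisfies
$$\Pr[w_j=\bar w_j]\ge c_1\theta/2. \tag{4}$$
If $(1-\bar x_j,\bar b_j)$ has probability at least $0.01$, call $j$ *mute* and let this be its *usual* outcome $\hat w_j$. Otherwise call $j$ *flagging* and put $\hat w_j=(1-\bar x_j,1-\bar b_j)$. In both cases $\Pr[w_j=\hat w_j]\ge0.01$.

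Replace $S$ by the larger of these two classes, and put
$$S(w)=\{j\in S:w_j=\hat w_j\}.$$
W.h.p. $|S(w)|=\Omega(n_1)$. Let $w^j=(x^j,b^j)$ be $w$ with its $j$th coordinate replaced by $\bar w_j$. For $j\in S(w)$ we have $x^j=x\oplus e_j$, where $e_j$ is the $j$th unit vector. Moreover, $b^j=b$ in the mute case and $b^j=b\oplus e_j$ in the flagging case.

*Step 2: Two ways of being wrong.* For $q\in S$, let $F_q(x)$ be the label of the child selected by $x$ and the center's bit. Let $G_q(b)$ be what $q$ would send in round $t+3$ if, in round $t+2$, it heard $b$ from the other peripheral parties and heard the center correctly.

All statements about $F_q$ and $G_q$ refer to the law of $\omega_q$ given $\mathcal G$ and $w_q=\hat w_q$. By Lemma 2(a), the current subtree has deficiency at most $M=100(1/c_1+2)$ under this law.

In round $t+2$, party $q$ suffers no flip with probability at least $1/2$. Each pattern consisting of a single flip has probability at least $\epsilon/2$. By concavity of $\operatorname{err}$, every $q\in S(w)$ therefore satisfies, at $(t+2,\ell+1)$,
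$$\zeta_q\ge\frac12\operatorname{err}\big(F_q(x)\mid G_q(b)\big)+\frac\epsilon2\sum_{j\ne q}\operatorname{err}\big(F_q(x)\mid G_q(b\oplus e_j)\big). \tag{5}$$
It also has $D_q\le M$, and it has $\eta_q\ge0.1$ if some bit misses $F_q(x)$.

Call an ordered pair $(j,q)$ of distinct members of $S(w)$

- *gullible* if $G_q(b^j)$ misses $F_q(x)$;
- *deaf* if $G_q(b^j)$ misses $F_q(x^j)$.

Inequality (5) has two consequences.

- **(G)** If $w$ has $\Omega(n_1^2)$ gullible pairs, then the outcome $w$ makes the link shaky. Indeed, $\Omega(n_1)$ parties $q$ have $\Omega(n_1)$ partners $j$ each. Use the first term of (5) in the mute case and the sum in the flagging case.
- **(D)** If $w$ has $\Omega(n_1)$ deaf pairs $(j,q)$ with the same $j$, then the outcome $w^j$ makes the link stuck. Use the first term of (5) for $w^j$.

*Step 3: Proof of (a).* Fix $q\in S$ and an outcome $v$ with $v_q=\hat w_q$. Consider all $(w,j)$ such that $j\in S(w)\setminus\{q\}$ and $w^j=v$. They give labels $F_q(x)$ of distinct children, but the same bit $G_q(b^j)$. By Lemma 3(b), at most $2(M+1)$ of them fail to be gullible. By (4), each satisfies $\Pr[w]\le2\Pr[v]/(c_1\theta)$.

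Summing over $v$ and $q$, the expected number of pairs that are not gullible is $O(n_1/\theta)=o(n_1^2)$. By (G), the link is shaky w.h.p. Markov's inequality over the links proves (a).

*Step 4: Almost every pair is deaf or gullible.* We show that w.h.p. each $q\in S(w)$ has only $O(1)$ partners $j$ for which $(j,q)$ is neither. In the mute case, $G_q(b^j)=G_q(b)$ does not depend on $j$. By Lemma 3(b), all but $2(M+1)$ of the pairs are deaf.

In the flagging case, (3) implies that w.h.p. $D_q(t+1,\ell+1)\le10^{-4}$ for all $q\in S$. Take $q\in S(w)$. By Pinsker's inequality, its next label is within total variation distance $0.01$ of uniform given $\mathcal G$ and $x_q=1-\bar x_q$. The further condition $b_q=1-\bar b_q$ has conditional probability at least $0.98$. Hence $F_q(x)$ is within $0.03$ of uniform, and its deficiency is at most $0.01$.

By Lemma 2(b), all but $25M$ indices $j$ satisfy $D(F_q(x^j)\mid F_q(x))\le0.04$. For these $j$, the two labels have joint deficiency at most $0.05$. By Lemma 3(c), $G_q(b^j)$ misses one of them.

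*Step 5: Proof of (b).* By Step 4, one of the following two events has probability at least $1/3$: there are $\Omega(n_1^2)$ gullible pairs, or there are $\Omega(n_1^2)$ deaf pairs. In the first alternative, (G) makes the link shaky with probability at least $1/3$.

In the second alternative, choose $J\in S$ uniformly and independently of $w$. By (D), the outcome $w^J$ makes the link stuck with probability $\Omega(1)$. The law of $w^J$ has density
$$Z(w)=\frac1{|S|}\sum_{j\in S}\frac{\mathbf 1\{w_j=\bar w_j\}}{\Pr[w_j=\bar w_j]}$$
with respect to the law of $w$. By independence and (4),
$$\mathbb E\,Z^2\le1+\frac2{c_1\sigma|S|}=O(1/\mu).$$
The Cauchy–Schwarz inequality now gives
$$\Pr[\text{stuck}]\ge\frac{\mathbb E[Z\,\mathbf 1\{\text{stuck}\}]^2}{\mathbb E\,Z^2}=\Omega(\mu).$$
W.h.p., at least $N/4$ prepared links fall under the same alternative. Their outcomes are independent given $\mathcal G$, so the Chernoff bound proves (b). ∎

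### C. Waiting for the center

A link may try to guess the center's bit. The next lemma shows that many links lose when they do so.

**Lemma 10.** *Let $n_2\to\infty$. Suppose that w.h.p. at least $cn_2$ links are $(c,1)$-late at $(t,\ell)$, and that w.h.p. $D_0(t+2,\ell)=o(n_2)$. Then w.h.p. $\Omega(n_2)$ links are stuck at $(t+2,\ell+1)$.*

*Proof.* For each stuck link, Lemma 8 gives w.h.p. a set $S$ of $\Omega(n_1)$ parties with $D_q=O(1)$ and $\eta_q=\Omega(1)$ at $(t+1,\ell)$. Let $\mathcal G'$ consist of $\mathcal H(t+2,\ell)$ and all peripheral bits of level $\ell$.

Given $\mathcal G'$, each $q\in S$ has two candidate children, one for each value of the center's bit. Apply the proof of Lemma 6(c) at $(t+1,\ell)$, grouping the children into such pairs. The expected joint deficiency of the two candidate subtrees is at most $\exp(-\Omega(n_1))$. So w.h.p. it is at most $0.05$ for all $q\in S$.

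By Lemma 3(c), the round-$(t+3)$ bit of each $q\in S$ misses one of its two candidate labels. Hence there is a value of the center's bit, determined by $\mathcal G'$, for which at least half of $S$ miss. That value makes the link stuck.

W.h.p., at least $cn_2/2$ links have such a value. A uniform word would match fewer than a third of these values with probability $2^{-\Omega(n_2)}$. Given $\mathcal G'$, the center's level-$\ell$ word has deficiency at most $D_0(t+2,\ell)$. Lemma 2(c) finishes the proof. ∎

### D. Proof of Theorem 4

Let $\bar D$ be the average of $D_q$ over all peripheral parties, and define
$$\Phi=\bar D+\frac{D_0}{n_2}+\min\{D_0,1\}.$$
Put $(\tau,\lambda)=(4k+2,\,2k+2)$ in case (i), and $(\tau,\lambda)=(2,1)$ in case (ii).

**Lemma 11.** *Fix an integer $K\ge2$, and condition on a history at $(t_0,\ell_0)$ with $\Phi\le1/4$. Then w.h.p. $\Omega(n_2)$ links are shaky at $(t_0+\tau K,\ \ell_0+\lambda K+1)$. The constants may depend on $\tau$ and $K$.*

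*Proof.* At least half of the peripheral parties have $D_q\le1/2$, and hence $\eta_q\ge0.1$. At least a third of the links contain $n_1/4$ such parties. By Lemma 7, w.h.p. $\Omega(n_2)$ links are stuck at $(t_0,\ell_0+1)$. In case (ii), we finish by applying Lemma 9(a) $K$ times.

In case (i), it suffices to apply the following claim $K$ times: if w.h.p. $\Omega(n_2)$ links are stuck at $(t,\ell)$, then the same holds at $(t+4k+2,\ell+2k+2)$. We use the preceding lemmas a bounded number of times, so all constants stay positive.

*The slowest links.* Consider the positions $(t+2r,\ell+r)$ for $1\le r\le2k$. W.h.p.:

- for $r=2i-1$, there are $\Omega(n_2\mu^{i-1})$ shaky links;
- for $r=2i$, there are $\Omega(n_2\mu^{i-1})$ shaky links or $\Omega(n_2\mu^i)$ stuck links.

The case $r=1$ follows from Lemma 9(a). The step from odd to even $r$ is Lemma 9(b), which applies because $n_2\mu^i\to\infty$ for $i\le k$. For the step from even to odd $r$, apply Lemma 9(b) to the shaky links or Lemma 9(a) to the stuck links. Either gives $\Omega(n_2\mu^i)$ shaky links.

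*The center.* For each $0\le r\le2k$, we have found some number $N$ of $(\Omega(1),\theta)$-late links with
$$Nn_1\theta=\Omega(n_2\mu^k)\to\infty.$$
By Lemma 8, w.h.p. $\sum_q\eta_q\to\infty$ at $(t+2r+1,\ell+r)$, and thus $\rho_0=o(1)$ there. Lemma 6(a) and (b) give $\mathbb E\,D_0=O(n_2)$ at every position considered. By Lemma 6(c) and Markov's inequality, w.h.p.
$$D_0(t+2r+2,\ \ell+r+1)=o(n_2)\qquad(0\le r\le2k). \tag{6}$$

*The typical links.* By Lemma 7, w.h.p. $\Omega(n_2)$ links are stuck at $(t,\ell+1)$. Lemma 10 and (6) carry this property from $(t+2r,\ell+r+1)$ to $(t+2r+2,\ell+r+2)$, for $r=0,\dots,2k$. The last position is $(t+4k+2,\ell+2k+2)$, as claimed. ∎

The constants in Lemma 11 deteriorate as $K$ grows. To handle arbitrarily long protocols, we restore the initial condition by revealing a few extra levels. The following lemma is proved in Appendix B.

**Lemma 12.** *In the setting of Lemma 11, and for all sufficiently large $n_1$, there is a level $\ell_1>\ell_0$, which is a stopping time for the histories $\mathcal H(t_0+\tau K,\cdot)$, such that*
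$$\Phi(t_0+\tau K,\ell_1)\le1/4\qquad\text{and}\qquad\mathbb E[\ell_1-\ell_0]\le\lambda K+C\log K.$$
*The constant $C$ depends only on $\tau$.*

*Proof of Theorem 4.* At $(0,1)$ we have $\Phi=0$. Apply Lemma 12 successively $\lceil T/(\tau K)\rceil$ times. We reach a position $(t^*,\ell^*)$ with $t^*\ge T$, $\Phi\le1/4$ and
$$\mathbb E\,\ell^*\le1+\lceil T/(\tau K)\rceil(\lambda K+C\log K).$$
Whether we stop at a given position is determined by the history there. The conditional independence of Section V-A therefore holds at each stop.

At the last stop, some peripheral party has $\eta_q\ge0.1$. The center's output is a function of $\omega_0$ and the history, so it is conditionally independent of that party's level-$\ell^*$ bit. If $\ell^*\le R$, the center thus errs with conditional probability at least $0.1$. Hence $\Pr[\ell^*\le R]\le10\delta$, and $\mathbb E\,\ell^*\ge(1-10\delta)R$.

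Letting $R\to\infty$ and $\delta\to0$ gives
$$h^*\ge\frac{\tau K}{\lambda K+C\log K}$$
for each fixed $K$ and all sufficiently large $n_1$. Thus $\liminf h^*\ge\tau/\lambda$. ∎

*Proof of Theorem 1.* Lemmas 4 and 5 give the upper bounds. We always have $h^*\ge1$, by Fano's inequality applied to a protocol in which one peripheral party sends $R$ uniform input bits. In the middle case $\mu\to0$, so Theorem 4(i) applies.

In the last case, every subsequence has a further subsequence on which $\mu\to\infty$ or $\mu=O(1)$. Use Theorem 4(ii) in the first situation, and Theorem 4(i) for every $k$ in the second. ∎

## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell System Technical Journal*, vol. 27, 1948.

[2] L. J. Schulman, "Communication on noisy channels: A coding theorem for computation," *FOCS*, 1992.

[3] G. Kol and R. Raz, "Interactive channel capacity," *STOC*, 2013.

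[4] B. Haeupler, "Interactive channel capacity revisited," *FOCS*, 2014. arXiv:1408.1467.

[5] S. Rajagopalan and L. J. Schulman, "A coding theorem for distributed computation," *STOC*, 1994.

[6] N. Alon, M. Braverman, K. Efremenko, R. Gelles and B. Haeupler, "Reliable communication over highly connected noisy networks," *Distributed Computing*, vol. 32, 2019.

[7] M. Braverman, K. Efremenko, R. Gelles and B. Haeupler, "Constant-rate coding for multiparty interactive communication is impossible," *Journal of the ACM*, vol. 65, 2018.

[8] R. G. Gallager, "Finding parity in a simple broadcast network," *IEEE Transactions on Information Theory*, vol. 34, 1988.

[9] N. Goyal, G. Kindler and M. Saks, "Lower bounds for the noisy broadcast problem," *SIAM Journal on Computing*, vol. 37, 2008.

[10] K. Efremenko, G. Kol, D. Paramonov and R. R. Saxena, "Tight bounds for general computation in noisy broadcast networks," *FOCS*, 2021. ECCC TR21-160.

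[11] M. Mukherjee and R. Gelles, "Multiparty interactive coding over networks of intersecting broadcast links," *IEEE Journal on Selected Areas in Information Theory*, 2021. arXiv:2105.01506.

## Appendix A: Proof of Theorem 3

We first show how to verify an attempt at $K$ levels that starts from correct transcripts. Each party computes its own bits by applying $\pi$ to its estimated received transcript. It then holds a table of $(n_1+1)K$ bits for each of its links. If the tables agree on every link, induction on the level shows that they are all correct.

On each link, the center sends a random fingerprint of its table. The fingerprint consists of a random point in a field of size $\operatorname{poly}(nK/\gamma)$ and the value there of the polynomial whose coefficients are the table's bits. The parties report whether the fingerprint matches, and the center announces whether all did. Repeat every bit $O(\log(nK/\gamma))$ times. In $O(\log^2(nK/\gamma))$ rounds, everybody learns whether the attempt succeeded, except with probability $\gamma$.

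Let $\delta=o(1)$ bound the failure probability in the hypothesis. We may assume $\delta\ge1/n$. Put
$$m_0=\lfloor\delta^{-1/3}\rfloor,\qquad m_i=2^im_0,\qquad K_{i+1}=m_iK_i.$$
We construct schemes $\Pi_i$ that simulate $K_i$ levels in $T_i$ rounds, with failure probability at most $m_i^{-3}$. The hypothesis supplies $\Pi_0$.

The scheme $\Pi_{i+1}$ makes $m_i+1$ attempts with $\Pi_i$. It verifies each attempt with $\gamma=m_i^{-5}$ and repeats a rejected block. It fails only if two attempts fail or some verification errs. This has probability at most
$$\binom{m_i+1}2m_i^{-6}+(m_i+1)m_i^{-5}\le3m_i^{-4}\le m_{i+1}^{-3}.$$
Since $m_i\le nK_i$, each verification takes $v_i=O(\log^2n+\log^2K_i)$ rounds. We have $T_{i+1}=(m_i+1)(T_i+v_i)$ and $K_i\ge2^i\log^3n$. Therefore, uniformly in $i$,
$$\frac{T_i}{K_i}\le h\prod_{j\ge0}\Big(1+\frac1{m_j}\Big)\Big(1+\frac{v_j}{K_j}\Big)=(1+o(1))h.$$

For large $R$, take the largest $i$ with $K_i\le R/m_0$. Run $\Pi_i$ on $\lceil R/K_i\rceil\le m_i^2$ consecutive blocks. Rounding costs a factor of at most $1+1/m_0$. The failure probability is at most $1/m_i$, which tends to zero as $R\to\infty$. ∎

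## Appendix B: Proof of Lemma 12

We use the following observation twice. If $D_0<1/16$, then each of the center's current bits has entropy above $15/16$. Hence $\rho_q\le3/4$ for every peripheral $q$.

**Claim 1.** *For large $n_1$, starting from any history, the expected number of levels that must be revealed until $\Phi\le1/4$ is at most $32\Phi$.*

*Proof.* Write $\Phi=\bar D+\psi(D_0)$, where $\psi(x)=x/n_2+\min\{x,1\}$ is increasing and concave. By Lemma 6(b), neither summand increases in expectation when a level is revealed. If $\Phi>1/4$, one of them decreases in expectation by at least $1/32$, as the following cases show.

- Suppose the peripheral $d_q$ have average at least $1/2$. Then $\bar D$ decreases by at least $1/2$.
- Suppose their average is below $1/2$ and $D_0\ge1/16$. A third of the peripheral parties have $d_q\le3/4$, and hence $\eta_q\ge0.04$. Thus $\rho_0\le\exp(-n_1n_2/75)\le1/(4n_2)$. Since $\psi(x)\le2x$, the new expectation of $\psi$ is at most $D_0/(2n_2)\le\psi(D_0)/2$.
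- Suppose $D_0<1/16$. Then $\bar D>1/8$, and the observation shows that $\bar D$ loses at least a quarter of its value.

Since $\Phi\ge0$, optional stopping gives the claim. ∎

The next claim controls the deficiency on the rare event that Lemma 11 fails.

**Claim 2.** *Let $t'\ge t$ and $\ell'\ge\ell$, and put $m=\beta_q(t'-t+\ell'-\ell)$. Conditionally on $\mathcal H(t,\ell)$, every event $E$ determined by $\mathcal H(t',\ell')$ satisfies*
$$\mathbb E[D_q(t',\ell')\mathbf 1_E]\le D_q(t,\ell)+2+m\Pr[E].$$

*Proof.* Let $F$ be the labeling of $q$'s subtree at $(t,\ell)$. Let $g$ be its density there with respect to the uniform law. Reveal the additional rounds and levels one at a time, and let $p$ be the product of the conditional probabilities of the values revealed by $q$. These values comprise $m$ bits, so $\mathbb E[1/p]\le2^m$.

The new density of $F$ is at most $g/p$. Passing to a subtree cannot increase deficiency, so
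$$D_q(t',\ell')\le\log(1/p)+\mathbb E[\log^+g(F)\mid\mathcal H(t',\ell')].$$
The second term is nonnegative. Its expectation is at most $D_q(t,\ell)+1$, because $x\log x\ge-1$. For the first term, use $\log(1/p)\le m+2^{-m}/p$. ∎

*Proof of Lemma 12.* Let $(t,\ell)$ be the final position in Lemma 11, and put $r=1+\lceil\log_{4/3}(\tau K+1)\rceil$. At $(t,\ell)$ we have $\mathbb E\,D_0=O(n_2)$. By Lemma 11, w.h.p. $\rho_0\le\exp(-\Omega(n_1n_2))$ there. Lemma 6(b) therefore gives $D_0(t,\ell+1)=o(1)$ w.h.p.

Let $E_i$ be the event that $D_0(t,\ell+j)<1/16$ for all $1\le j\le i$. By Lemma 6(b) again, $E_r$ holds w.h.p. The observation at the start of this appendix gives
$$\mathbb E[\bar D(t,\ell+i+1)\mathbf 1_{E_{i+1}}]\le\tfrac34\,\mathbb E[\bar D(t,\ell+i)\mathbf 1_{E_i}].$$
Since $\mathbb E\,\bar D(t,\ell+1)\le\tau K+1$, we obtain
$$\mathbb E[\Phi(t,\ell+r)\mathbf 1_{E_r}]\le1+\tfrac18.$$

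On the complement of $E_r$, apply Claim 2 from $(t_0,\ell_0)$ to each party. As $K$ is fixed and this complement has probability $o(1)$,
$$\mathbb E[\Phi(t,\ell+r)\mathbf 1_{E_r^c}]\le\tfrac14+4+o(1).$$
Thus $\mathbb E\,\Phi(t,\ell+r)\le6$ for large $n_1$.

Let $\ell_1$ be the first level from $\ell+r$ onwards at which $\Phi(t,\ell_1)\le1/4$. By Claim 1,
$$\mathbb E[\ell_1-\ell_0]\le\lambda K+1+r+192\le\lambda K+C\log K.\qquad∎$$
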